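\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\HTC}{\ensuremath{\mathit{HT}_{\!C}}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\cterm}[3]{(#1\,|\,#2:#3)}
\newcommand{\df}[1]{\mathit{def}(#1)}
\newcommand{\agg}[1]{\dot{\{}\,#1\,\dot{\}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}

\title{Lower Bounds for Stratifying Conditional Aggregates\\ over Integer Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the translation of conditional aggregates by Cabalar, Fandinno, Schaub and Wanko can be strengthened.
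It removes conditions at linear cost but keeps recursion through integer variables.
We show that this recursion is expensive to remove, even under the vicious circle principle.
Our targets are stratified programs, in which assignments give single values and only Boolean atoms may be guessed or defined recursively.
We construct a program of size $n$, with at most one stable model per input, such that every stratified program accepting the same inputs guesses $\Omega(n)$ atoms or has $\Omega(n^2/\log n)$ occurrences of integer variables.
Here each integer counts as one symbol, and one coefficient has $\Theta(n)$ bits.
With constants of absolute value at most two, we obtain $\Omega(\sqrt n)$ and $\Omega(n^{3/2})$ instead.
Finally, we show that the first result is tight for condition-free definite programs with $O(\log n)$ distinct coefficients, a class containing a version of our example:
$O(n^2/\log n)$ occurrences suffice without guessing, and $O(n\log n)$ suffice with $O(n)$ guessed atoms.
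\end{abstract}

\section{Introduction}

Quantities in applications are often defined in terms of one another.
A balance depends on transfers from other accounts, and a departure time on the arrival of other trains.
Which quantity feeds which is frequently decided by the data.
A specification can therefore be circular on paper although none of its instances is.

Answer Set Programming (ASP) handles such specifications through the logic of Here-and-There with constraints (\HTC;~\cite{ckos16}), where the value of a variable must be derived, just like the truth of an atom.
Cabalar, Fandinno, Schaub and Wanko~\cite{cfsw20} added conditional aggregates to this logic, following the vicious circle principle~\cite{gz19}.
Their Theorem~2 removes all conditional expressions by a faithful and modular translation of linear size.
This method underlies the system \textit{flingo}~\cite{flingo}.

The translation leaves recursion in place.
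If an integer variable depends on itself through an aggregate, it still does so afterwards, through an auxiliary variable.
There are reasons to want this recursion removed too.
Without it, values can be computed in one pass and in a fixed order, and non-recursive aggregates are the ones admitted by the ASP-Core-2 standard~\cite{core2}.
There are also reasons to expect that removal is cheap.
The vicious circle principle already forbids computing a value from itself.
Moreover, in propositional ASP, Alviano and Leone~\cite{al15} remove recursion through such aggregates in linear size, by guessing a copy of every atom.
This raises the question of whether the translation of~\cite{cfsw20} can be improved to remove recursion at nearly linear cost, and how much it would have to guess.

To see the difficulty, take a network of offices, each with a list of brackets.
An office $V$ determines the bracket containing its amount and forwards the excess over the bracket's threshold to an associated office~$W$:
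\begin{equation}\label{eq:intro}
\begin{split}
\mathit{excess}(W):={}&\mathit{sum}\agg{\mathit{amount}(V)-\mathit{threshold}(V,W):\mathit{bracket}(V,W)}\\
&\leftarrow\ \mathit{count}\agg{\mathit{bracket}(V,W)}\geq 1 .
\end{split}
\end{equation}
The amount of $W$ is a fixed multiple of this excess.
Starting from one office, the rule traces a single route and involves no search.
However, the order in which the offices are visited only becomes known along the way.

In what follows, we first define stratified programs with integer variables, leaving their Boolean part free of charge.
We then prove that, for suitable instances of~\eqref{eq:intro} of size $n$, a stratified program needs $\Omega(n^2/\log n)$ occurrences of integer variables unless it guesses $\Omega(n)$ atoms.
The result rests on no complexity assumption and holds even if only the existence of stable models is preserved.
It uses one long coefficient; a variant with small coefficients gives $\Omega(n^{3/2})$ unless $\Omega(\sqrt n)$ atoms are guessed.
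Lastly, we give two translations of condition-free definite programs.
When there are few distinct coefficients, they show that neither quantity in the first result can be raised by more than a constant factor.

\section{Programs with Conditional Linear Constraints}\label{sec:background}

We recall the finite fragment of~\cite{cfsw20} that we need.
Variables are \emph{integer variables} or \emph{Boolean atoms}.
A \emph{valuation} is a partial function mapping integer variables to $\mathbb Z$ and Boolean atoms to the value \emph{true}.
An \emph{interpretation} is a pair $\tuple{h,t}$ of valuations with $h\subseteq t$.

A \emph{linear term} is an integer $d$, or a product $d\cdot x$ of a \emph{coefficient} $d\in\mathbb Z$ and an integer variable.
A \emph{conditional term} $\cterm{\lambda}{\lambda'}{\varphi}$ consists of two linear terms and a formula $\varphi$ without conditional terms.
An \emph{expression} is a finite sum of linear and conditional terms, and a \emph{linear constraint} is an inequality $\alpha\leq\beta$ between expressions.
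Formulas are built from Boolean atoms and linear constraints with $\bot,\wedge,\vee,\to$.
We write $\neg\varphi$ for $\varphi\to\bot$, $\alpha=\beta$ for $\alpha\leq\beta\wedge\beta\leq\alpha$, and $\df\alpha$ for $\alpha\leq\alpha$.

To obtain the \emph{value} of an expression in $\tuple{h,t}$, replace each $\cterm{\lambda}{\lambda'}{\varphi}$ by $\lambda$ if $\tuple{h,t}\models\varphi$ and by $\lambda'$ if $\tuple{t,t}\not\models\varphi$, and evaluate the result in $h$.
There is no value if neither case applies to some term, or if a remaining variable is undefined in $h$.
A linear constraint holds in $\tuple{h,t}$ if both sides have values and these satisfy it.
A Boolean atom holds if $h$ makes it true.
Conjunction and disjunction are read as usual, and $\varphi\to\psi$ holds if $\varphi$ implies $\psi$ both in $\tuple{h,t}$ and in $\tuple{t,t}$.
We call $t$ a \emph{model} of a theory if $\tuple{t,t}$ satisfies it, and a \emph{stable model} if moreover no $\tuple{h,t}$ with $h\subset t$ does.

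Aggregates over multisets and assignments are abbreviations:
\begin{align*}
\mathit{sum}\agg{\lambda_1:\varphi_1,\dots,\lambda_k:\varphi_k}
 &\quad\text{for}\quad \textstyle\sum_i\cterm{\lambda_i}{0}{\varphi_i\wedge\df{\lambda_i}},\\
\mathit{count}\agg{\varphi_1,\dots,\varphi_k}
 &\quad\text{for}\quad \mathit{sum}\agg{1:\varphi_1,\dots,1:\varphi_k},\\
x:=\alpha
 &\quad\text{for}\quad \neg\neg\df\alpha\wedge(\df\alpha\to x=\alpha).
\end{align*}
A \emph{rule} is an implication $H\leftarrow B$ whose body $B$ is a conjunction of possibly negated Boolean atoms and linear constraints.
Its head $H$ is an assignment $x:=\alpha$, a Boolean atom $x$, or $\bot$.
In the first two cases $x$ is the \emph{head variable}; in the last, the rule is an \emph{integrity constraint}.
A \emph{program} is a finite set of rules and formulas $x\vee\neg x$, where the Boolean atom $x$ is called a \emph{choice atom}.
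Some integer variables are designated as \emph{input variables}.
Neither these nor the choice atoms are head variables.

A formula that holds in $\tuple{h,t}$ holds in $\tuple{t,t}$~\cite[Proposition~1]{cfsw20}.
Hence an expression with a value in $\tuple{h,t}$ has the same value in $\tuple{t,t}$.
Unfolding the definition of an assignment now gives the following.

\begin{observation}\label{obs:rule}
Let $t$ be a model of a rule and $h\subseteq t$.
Then $\tuple{h,t}$ violates the rule iff it has a head variable that is undefined in $h$, its body holds in $\tuple{h,t}$, and the assigned expression, if any, has a value in $\tuple{h,t}$.
\end{observation}

\section{Stratified programs}\label{sec:stratified}

An \emph{input} $\iota$ consists of one fact $x=d$, with $d\in\mathbb Z$, for each input variable $x$.
A program $\Pi$ \emph{accepts} $\iota$ if $\Pi\cup\iota$ has a stable model.
The notion of faithfulness in~\cite{cfsw20} is projected strong equivalence, which preserves projected stable models under the addition of any theory over the original variables.
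Inputs are such theories, so a faithful translation must accept the same inputs as its source.
Our lower bounds use nothing more.

\begin{definition}
A program is \emph{stratified} if its variables can be given levels in $\mathbb N$ such that, in every rule with a head variable $x$, the variables in the body and in the assigned expression have lower levels than $x$.
As an exception, if $x$ is Boolean, then non-negated Boolean atoms of the same level may occur as conjuncts of the body.
\end{definition}

Stratified programs may thus use aggregates, auxiliary variables, arbitrary coefficients, integrity constraints, positive Boolean recursion and Boolean guessing.
They have no recursion through arithmetic.
Note also that our programs do not include the interval assignments of~\cite{cfsw20}, a single one of which can guess arbitrarily many bits.

For instance, with input variable $z$, the program
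\[
x:=\cterm{z}{2y}{0\leq z}\qquad\qquad y:=\cterm{3x}{z}{0\leq z}
\]
is not stratified.
Still, it has one stable model for each input, in which $x$ is computed before $y$ if $z\geq0$, and after $y$ otherwise.
Replacing $2y$ by $2z$ makes it stratified and keeps these stable models.

The \emph{size} of a program is its number of symbols, where each variable and each integer counts as one.
Its \emph{arithmetic size} is the number of occurrences of integer variables.
In particular, aggregates with constant weights and Boolean conditions add nothing to the arithmetic size.
Logarithms are binary.

The property of stratified programs that we exploit is that they consult their variables in a fixed order.
A \emph{decision tree} is a complete ternary tree whose inner nodes are labelled with affine functions of the input.
An input descends according to the signs of these functions, and the leaf that it reaches accepts or rejects it.
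We call the tree \emph{local} if, for every $s\geq1$ and every subtree, the linear parts of all labels in the top $s$ levels of that subtree span a space of dimension at most $s+1$.
In a general tree, this dimension can be exponential in~$s$.

\begin{proposition}\label{prop:trees}
For every stratified program with $g$ choice atoms and arithmetic size $m$, there are $2^g$ local decision trees of depth $m$ such that the program accepts an input iff one of the trees does.
\end{proposition}

\section{Recursive aggregates that resist stratification}\label{sec:lower}

We now make example~\eqref{eq:intro} precise.
Let $G$ be a $D$-regular graph on $N$ vertices, given by a symmetric $0/1$ matrix, so loops are allowed.
Each entry $1$ is an arc.
Fix a start vertex $v_0$ and an integer $K\geq2$.
Each vertex $v$ has an \emph{amount} $y_v$, and each arc $e$ has a \emph{threshold} $x_e$.
The input variables are the thresholds and $z=y_{v_0}$.
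For each vertex $v$, number its outgoing arcs $e_1,\dots,e_D$ and let $\varphi_{e_i}$ be the formula
\[
x_{e_i}\leq y_v\ \wedge\ y_v+1\leq x_{e_{i+1}},
\]
omitting the second conjunct when $i=D$.
For every $w\neq v_0$, program $\Pi(G,K)$ has the rules
\begin{align}
r_w:=\mathit{sum}\agg{y_v:\varphi_e,\ -x_e:\varphi_e}&\ \leftarrow\ \mathit{count}\agg{\varphi_e}\geq1\label{eq:sum}\\
y_w:=K\cdot r_w&\ \leftarrow\ \df{r_w}\label{eq:scale}
\end{align}
where both multisets range over the arcs $e=(v,w)$ entering $w$.
It also has the integrity constraints
\begin{gather}
\bot\leftarrow x_{e_1}\leq0\qquad\qquad\bot\leftarrow x_{e_{i+1}}\leq x_{e_i}\label{eq:order}\\
\bot\leftarrow\textstyle\bigwedge_{w\neq v_0}\neg(y_w\leq0)\label{eq:goal}
\end{gather}
with~\eqref{eq:order} taken for every vertex and every $i<D$.
The size of $\Pi(G,K)$ is $O(ND)$.

We call a program \emph{definite} if it has no choice atoms and no conditional terms, and negated literals occur only in its integrity constraints.
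A definite version $\Pi^+(G,K)$ of size $O(ND)$ is obtained by replacing~\eqref{eq:sum} with the rules $r_w:=y_v-x_e\leftarrow\varphi_e$, one for each arc $e=(v,w)$.

An input satisfying~\eqref{eq:order} determines a \emph{run}, which starts at $v_0$ with amount $z$.
At a vertex with amount $y$, it follows the outgoing arc $e$ with the largest threshold $x_e\leq y$ and arrives with amount $K(y-x_e)$.
It stops if there is no such arc.
The run is \emph{successful} if it visits no vertex twice and stops with amount $0$ at a vertex other than $v_0$.
For example, let $K=10$ and $z=43$, and let $v_0$ have thresholds $20$ and $40$.
The run takes the second arc and arrives with amount $30$.
If this is the threshold of an arc to a third vertex, the run ends there successfully.

\begin{proposition}\label{prop:run}
For every input, $\Pi(G,K)$ and $\Pi^+(G,K)$ have the same stable models.
There is exactly one if the input satisfies~\eqref{eq:order} and its run is successful, and there is none otherwise.
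\end{proposition}

The hard instances come from graphs with many possible runs and no small region that can confine them.

\begin{definition}
Graph $G$ is \emph{rich} if $D\geq2^{21}$, all eigenvalues of its matrix other than one copy of $D$ have absolute value at most $2^{-10}D$, and at least $(D/16)^N$ Hamiltonian paths start at $v_0$.
\end{definition}

\begin{proposition}\label{prop:rich}
The complete graph with loops on $N\geq2^{21}$ vertices is rich.
Moreover, there is a constant $d$ such that rich graphs of degree $d^2$ exist for all sufficiently large multiples $N$ of $d$.
\end{proposition}

We can now state the main result.

\begin{thm}\label{thm:lower}
There is a constant $c>0$ such that the following holds for every rich graph $G$ with sufficiently many vertices and for $K=2^{9N}$.
Every stratified program that has at most $N$ choice atoms and accepts the same inputs as $\Pi(G,K)$ has arithmetic size at least
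\[
\frac{c\,DN^2}{\log(2N/D)}\,.
\]
It suffices that the two programs agree on inputs whose values have $O(DN^2)$ bits.
\end{thm}

The idea is as follows.
Since $K$ is large, the bracket chosen at one step depends on remote digits of the threshold subtracted at the previous step.
We cut the stratified program into segments, each of which can read only a small fraction of the thresholds.
It may also read linear combinations prepared earlier, and it knows the outcome of all earlier comparisons.
A volume argument shows that this still lets it follow only a thin tree of continuations of the run.
By expansion, a typical run leaves that tree after $O(\log(2N/D))$ steps, and a new segment is needed.
The fraction of runs that can be followed with too few segments is so small that $2^N$ guesses do not make up for it.

Taking graphs of constant degree gives the first statement below.
For the second, take complete graphs and replace~\eqref{eq:scale} by a chain of $9N$ rules of the same form with coefficient $2$.
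The size remains $O(N^2)$, and the bound is $\Omega(N^3)$.

\begin{corollary}\label{cor:lower}
There is a constant $c>0$ such that, for all sufficiently large $n$, there are programs $\Pi_1$ and $\Pi_2$ of size at most $n$, each with at most one stable model per input, with the following properties.
\begin{enumerate}
\item The integers in $\Pi_1$ are $-1,0,1$ and one number with $\Theta(n)$ bits.
Every stratified program accepting the same inputs has more than $cn$ choice atoms or arithmetic size at least $cn^2/\log n$.
\item The integers in $\Pi_2$ are $-1,0,1,2$.
Every stratified program accepting the same inputs has more than $c\sqrt n$ choice atoms or arithmetic size at least $cn^{3/2}$.
\end{enumerate}
Both programs can be chosen definite.
\end{corollary}

Program $\Pi_2$ can be written with $O(n\log n)$ bits, so a polynomial gap remains when integers are charged by their length.

\section{Matching translations}\label{sec:upper}

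A definite program of size $n$ can be stratified by making a copy of its rules for each of at most $n$ rounds of evaluation, which gives size $O(n^2)$.
The logarithm separating this from Corollary~\ref{cor:lower} can in fact be saved in the arithmetic size.
We say that $\Pi'$ \emph{simulates} $\Pi$ if, for every input, restriction to the variables of $\Pi$ is a bijection from the stable models of $\Pi'$ to those of $\Pi$.

\begin{thm}\label{thm:upper}
Every definite program of size $n$ with $\kappa$ distinct coefficients is simulated by condition-free stratified programs of polynomial size that have, respectively,
\begin{enumerate}
\item no choice atoms and arithmetic size $O(n^2/\log n+\kappa n)$,
\item $O(n)$ choice atoms and arithmetic size $O(n\log n+\kappa n)$.
\end{enumerate}
\end{thm}

The first translation looks ahead.
The next $\Theta(\log n)$ steps of the evaluation can involve only $O(n^{1/4})$ values, whatever their comparisons yield, and all these values can be fetched at a total cost of $O(n)$.
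The second translation guesses the outcome of every comparison, which fixes the order of evaluation in advance.
Together with Corollary~\ref{cor:lower}, they locate a threshold in the number of choice atoms.

\begin{corollary}\label{cor:tight}
There are constants $0<c<c'$ with the following property.
Over definite programs of size at most $n$ with at most $\log n$ distinct coefficients, the worst-case arithmetic size needed by a stratified simulation with at most $g$ choice atoms is $\Theta(n^2/\log n)$ for $0\leq g\leq cn$, and $O(n\log n)$ for $g\geq c'n$.
\end{corollary}

\section{Discussion}

Conditions can be removed from aggregates at linear cost~\cite{cfsw20}.
We have shown that no faithful translation can also make the result stratified at a cost of $o(n^2/\log n)$, unless it introduces linearly many choice atoms.
This holds for programs that need no search themselves.
Recursion under the vicious circle principle therefore gives a real gain in succinctness.
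Since $\Pi^+(G,K)$ is condition-free, the bound for condition-free targets is unaffected by adopting the alternative reading of conditional terms in~\cite{cfsw20b}.

The closest result in ASP is the rewriting of Alviano and Leone~\cite{al15}, which stratifies propositional aggregates with one guess per atom.
Corollary~\ref{cor:tight} shows that, with integer variables, a linear number of guesses is necessary for nearly linear arithmetic size.
The translations into Constraint ASP in~\cite{ckos16,flingo} are consistent with our bounds because they let the back-end search for the integer values themselves.

The corresponding question for circuits is how much can be saved by cycles.
Rivest~\cite{rivest77}, for monotone circuits, and Riedel and Bruck~\cite{rb12} proved savings by constant factors.
Heath~\cite{heath23} simulates random access machines by cyclic Boolean circuits with polylogarithmic overhead, and argues informally that acyclic circuits must pay much more.
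We are not aware of an earlier superlinear lower bound for removing cycles when addition, subtraction, comparison and arbitrary Boolean control are available.
Our bound depends on long integers and implies nothing about Boolean circuits.
Nor can it be derived from the depth of unrestricted decision trees, since following the run gives a tree of depth $O(ND)$.

Several ingredients of the proofs are borrowed.
Cutting a computation into segments is standard in time-space trade-offs~\cite{bc82}.
Volume estimates for decision trees appear in~\cite{bly92}, and the confinement of walks in expanders is analysed in~\cite{aks87}.
The upper bounds use concentrators~\cite{pinsker73} and universal circuits~\cite{valiant76}.
The cost of restricted memory access is also studied in~\cite{bg92,go96}, for simulations that serve a given sequence of requests.
A translation is under no such obligation, and the main work in our proof is to show that it has to follow the run anyway.

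Some questions remain.
For small coefficients and no guessing, the cost lies between $\Omega(n^{3/2})$ and $O(n^2/\log n)$.
For arbitrarily many coefficients, it lies between $\Omega(n^2/\log n)$ and $O(n^2)$.
Our upper bounds concern complete inputs, not projected strong equivalence, and bound the Boolean part only by a polynomial.
Finally, our constants are very large and our hard inputs exceed machine words, so the lower bounds are asymptotic statements about the language and not about current solvers.

\begin{thebibliography}{99}\small
\bibitem{best} T.~van Aardenne-Ehrenfest and N.~G. de Bruijn. Circuits and trees in oriented linear graphs. \emph{Simon Stevin} 28, 1951.
\bibitem{aks87} M.~Ajtai, J.~Koml\'os and E.~Szemer\'edi. Deterministic simulation in LOGSPACE. \emph{Proc. STOC}, 1987.
\bibitem{al15} M.~Alviano and N.~Leone. Complexity and compilation of GZ-aggregates in answer set programming. \emph{Theory and Practice of Logic Programming} 15, 2015. arXiv:1507.03922.
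\bibitem{bg92} A.~M. Ben-Amram and Z.~Galil. On pointers versus addresses. \emph{Journal of the ACM} 39, 1992.
\bibitem{bly92} A.~Bj\"orner, L.~Lov\'asz and A.~C. Yao. Linear decision trees: volume estimates and topological bounds. \emph{Proc. STOC}, 1992.
\bibitem{bc82} A.~Borodin and S.~Cook. A time-space tradeoff for sorting on a general sequential model of computation. \emph{SIAM Journal on Computing} 11, 1982.
\bibitem{cfsw20} P.~Cabalar, J.~Fandinno, T.~Schaub and P.~Wanko. An ASP semantics for constraints involving conditional aggregates. \emph{Proc. ECAI}, 2020. arXiv:2002.06911.
\bibitem{cfsw20b} P.~Cabalar, J.~Fandinno, T.~Schaub and P.~Wanko. A uniform treatment of aggregates and constraints in hybrid ASP. \emph{Proc. KR}, 2020. arXiv:2003.04176.
\bibitem{flingo} P.~Cabalar, J.~Fandinno, T.~Schaub and P.~Wanko. flingo: Instilling ASP expressiveness into linear integer constraints. arXiv:2602.09620, 2026.
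\bibitem{ckos16} P.~Cabalar, R.~Kaminski, M.~Ostrowski and T.~Schaub. An ASP semantics for default reasoning with constraints. \emph{Proc. IJCAI}, 2016.
\bibitem{core2} F.~Calimeri et al. ASP-Core-2 input language format. \emph{Theory and Practice of Logic Programming} 20, 2020.
\bibitem{friedman} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Memoirs of the AMS} 195, 2008.
\bibitem{gz19} M.~Gelfond and Y.~Zhang. Vicious circle principle, aggregates, and formation of sets in ASP based languages. \emph{Artificial Intelligence} 275, 2019.
\bibitem{go96} O.~Goldreich and R.~Ostrovsky. Software protection and simulation on oblivious RAMs. \emph{Journal of the ACM} 43, 1996.
\bibitem{heath23} D.~Heath. Parallel RAM from cyclic circuits. arXiv:2309.05133, 2023.
\bibitem{pinsker73} M.~S. Pinsker. On the complexity of a concentrator. \emph{Proc. 7th International Teletraffic Congress}, 1973.
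\bibitem{rb12} M.~D. Riedel and J.~Bruck. Cyclic Boolean circuits. \emph{Discrete Applied Mathematics} 160, 2012.
\bibitem{rivest77} R.~L. Rivest. The necessity of feedback in minimal monotone combinational circuits. \emph{IEEE Transactions on Computers} C-26, 1977.
\bibitem{valiant76} L.~G. Valiant. Universal circuits (preliminary report). \emph{Proc. STOC}, 1976.
\end{thebibliography}

\appendix
\section{Proofs of results}

\begin{proof}[Proof of Proposition~\ref{prop:trees}]
We may assume that level $0$ consists of the input variables and the choice atoms.
Fix truth values for the latter and evaluate the other levels in increasing order.
At each level, apply all assignments whose bodies hold and close the Boolean atoms under their rules.
The evaluation \emph{fails} if an applied assignment has no value, if two of them give different values to one variable, or if the final valuation violates an integrity constraint.

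If it does not fail, its result $t$ is a model.
Let $\tuple{h,t}$ satisfy the program and the input.
Then $h$ and $t$ agree on level $0$.
If $h\neq t$, the rule that derived the first variable missing from $h$ is violated by Observation~\ref{obs:rule}.
So $t$ is stable.

Conversely, let $t$ be a stable model with the given choices, and assume that it agrees with the evaluation below level $i$.
As $t$ is a model, level $i$ does not fail and $t$ contains its results.
Remove all other variables of level $i$ from $t$ to obtain $h$.
No rule for a removed variable has a body that holds in $\tuple{h,t}$, since it would have been applied.
By Observation~\ref{obs:rule} and stability, $h=t$.
By induction, the evaluation yields $t$ and does not fail.

We now carry out the evaluation in $m$ steps, one for each occurrence of an integer variable, in a fixed order.
Rules are taken by level, with integrity constraints last.
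Within a rule, we take the body, then the assigned expression, then the head variable.
Within a constraint or expression, we take the constraints in its conditions first, and then its own terms, including both branches of conditional terms.

These terms are summed in a single accumulator, with $\alpha\leq\beta$ treated as $\beta-\alpha$.
The accumulator is initialised with the sum of the selected constant terms.
A step adds the appropriate multiple of its variable, unless the variable is undefined or its branch is not selected.
The last step of a constraint also tests the sign of the accumulator.
If an assignment is applied, the step for its head variable stores the accumulator or, when the variable already has a value, tests the sign of the difference.
Every other step tests the function $0$.

The signs obtained so far determine all truth values computed so far and which variables are defined.
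They also determine each stored value as an affine function of the input.
Executing the steps for every sequence of signs thus gives a decision tree of depth $m$, whose leaves reject iff the evaluation fails.
From any node on, the next $s$ steps involve at most $s$ integer variables, and these are the same on all branches.
Up to a constant, each label in these steps is a linear combination of the current contents of these variables and of the accumulator.
Hence the tree is local.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:run}]
The argument applies to both programs.
Suppose that~\eqref{eq:order} holds and the run is successful.
Let $t$ extend the input by the values of $r_w$ and $y_w$ along the run.
The formulas $\varphi_e$ that hold in $t$ are those of the arcs of the run, so $t$ is a model.
If $\tuple{h,t}$ satisfies the program and the input, then induction along the run shows that $h$ defines all these variables.
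Here we use that the conditions of all other arcs are false in $t$ and contribute $0$ to the aggregates.
So $t$ is stable.

Conversely, let $t$ be stable and call $e$ \emph{active} if $\varphi_e$ holds in $t$.
By~\eqref{eq:order}, at most one active arc leaves each vertex.
Let $W$ be the set of vertices reachable from $v_0$ by active arcs, and obtain $h$ by removing $r_w$ and $y_w$ from $t$ for all $w\notin W$.
No $\varphi_e$ with $e$ entering such a vertex holds in $\tuple{h,t}$.
So no rule for a removed variable has a body that holds in $\tuple{h,t}$, and Observation~\ref{obs:rule} gives $h=t$.

By~\eqref{eq:goal}, some $w\in W\setminus\{v_0\}$ has $t(y_w)\leq0$, and no active arc leaves it.
The active arcs therefore form a simple path from $v_0$ to $w$.
Each vertex on it other than $v_0$ is entered by exactly one active arc, so $t$ consists of the input and the values of the run.
In particular $t(y_w)\geq0$, and the run is successful.

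The same proof works if~\eqref{eq:scale} is replaced by a chain of doublings, whose variables are treated like $r_w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rich}]
For $k\geq1$, we have $k!\geq(k/\mathrm e)^k$ and $k\leq(4/\mathrm e)^k$, hence $(k-1)!\geq(k/4)^k$.
The complete graph with loops has $D=N$, all other eigenvalues $0$, and $(N-1)!$ Hamiltonian paths from $v_0$.
So it is rich.

Let $d=2^{24}$.
By Friedman's theorem~\cite{friedman}, for all large $k$ there is a simple $d$-regular graph $G_0$ on $k$ vertices whose eigenvalues, apart from one copy of $d$, have absolute value at most $2\sqrt{d-1}+1\leq2^{-10}d$.
In particular, $G_0$ is connected.
Let $G$ have the vertices $(v,i)$ with $v$ in $G_0$ and $1\leq i\leq d$, and join $(v,i)$ to $(w,j)$ whenever $v$ and $w$ are adjacent.
Then $N=kd$ and $D=d^2$, and the nonzero eigenvalues of $G$ are those of $G_0$ multiplied by $d$.
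Put $v_0=(u,1)$ for some vertex $u$.

By the BEST theorem~\cite{best}, a connected digraph on $k$ vertices with all in- and out-degrees $d$ has at least $((d-1)!)^k$ Euler circuits starting with a given arc.
Apply this to the arcs of $G_0$ and an arc leaving $u$.
Each circuit gives a different sequence of $N$ vertices in which every vertex occurs $d$ times.
Number the occurrences of each vertex by a permutation of $1,\dots,d$, giving number $1$ to the initial occurrence of $u$.
This produces at least $((d-1)!)^{2k}\geq(d/4)^{2dk}=(D/16)^N$ different Hamiltonian paths of $G$ from $v_0$.
\end{proof}

The proof of Theorem~\ref{thm:lower} needs some notation and five lemmas.
Fix a rich graph with $N$ sufficiently large, let $K=2^{9N}$, and put
\begin{gather*}
S=ND,\qquad T=N-1,\qquad b=2D+2,\qquad \eps=2^{-7N},\qquad \eps'=(S+1)\eps,\\
\gamma=2^{-8},\qquad L=2\gamma^{-2}\sqrt{N/D},\qquad R=\lfloor N/\log L\rfloor,\qquad s=\lfloor2^{-43}S\rfloor,\\
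\xi=3^{-Rs}\,2^{-6N},\qquad M=4S/\xi,\qquad \Lambda=MK^T .
\end{gather*}
Note that $D\leq N$ and $R\leq N$.
We show that $R$ segments of $s$ steps do not suffice.
This is enough, because $Rs=\Omega(DN^2/\log(2N/D))$.

We work with real points $(x,z)\in\mathbb R^S\times\mathbb R$.
Let $Q\subseteq\mathbb R^S$ be the cube of side $1$ in which the threshold of the $i$-th arc leaving each vertex ranges over $[2i,2i+1]$.
Walks start at $v_0$ and may repeat vertices.
A walk is \emph{full} if it has $T$ arcs, and every walk counts as an extension of itself.
To each walk $p$ we attach a linear form $\rho_p$.
It is $z$ for the empty walk, and
\[
\rho_{pe}=K(\rho_p-x_e).
\]
Since $K>b$, every point with $x\in Q$ satisfies
\begin{equation}\label{eq:bracket}
0\leq\rho_{pe}\leq b\quad\Longrightarrow\quad 2\leq x_e\leq\rho_p<x_e+1\leq b .
\end{equation}
Let $H_p$ be the hyperplane $\rho_p=0$.
On any hyperplane where $\rho_p$ is constant, $z$ is a function of $x$.
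For a subset $X$ of such a hyperplane, $\vol X$ denotes the volume of its projection to $\mathbb R^S$.

The \emph{grid} consists of the points of $Q$ with coordinates $2i+j/M$, for integers $0\leq j<M$.
For every convex $X\subseteq Q$,
\begin{equation}\label{eq:grid}
\text{the fraction of grid points lying in $X$ differs from the volume of $X$ by at most $\xi/2$.}
\end{equation}
To see this, replace the continuous uniform distribution by the discrete one, one coordinate at a time.
Every line meets $X$ in an interval, so each replacement changes the probability of $X$ by at most $2/M$, and $2S/M=\xi/2$.

For a full walk $a$, a grid point $x$ and $\sigma\in\{0,1\}$, let $\iota(a,x,\sigma)$ be the point $\Lambda\cdot(x,z)$, where $z$ is determined by $\rho_a(x,z)=\sigma$.

\begin{lemma}\label{lem:inputs}
Each $\iota(a,x,\sigma)$ has integer coordinates with $O(DN^2)$ bits.
Program $\Pi(G,K)$ rejects $\iota(a,x,1)$, and it accepts $\iota(a,x,0)$ if $a$ is a Hamiltonian path.
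\end{lemma}

\begin{proof}
If $a$ consists of the arcs $a_1,\dots,a_T$, then $z=\sum_iK^{1-i}x_{a_i}+\sigma K^{-T}$, so the coordinates are integers.
Working backwards from $a$, the conclusion of~\eqref{eq:bracket} holds for every prefix $pe$ of $a$.
Hence all coordinates lie in $[0,b\Lambda]$, and $\log(b\Lambda)=O(DN^2)$.
The input satisfies~\eqref{eq:order}, and consecutive thresholds in $Q$ differ by at least $1$.
So the run follows $a$, with amount $\Lambda\rho_p(x,z)$ after each prefix $p$.
It stops after $a$, because the amount $\Lambda\sigma$ is below all thresholds.
Now apply Proposition~\ref{prop:run}.
\end{proof}

A \emph{prism at $p$} is a set $P=C+[0,1]\,\omega\subseteq Q\times\mathbb R$, where the \emph{base} $C\subseteq H_p$ is convex, and the \emph{direction} $\omega$ satisfies $\rho_p(\omega)=b$ and has $x$-coordinates of absolute value at most $\eps$.
In a prism, the amount after $p$ still ranges over all of $[0,b]$.
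The next lemma says that every continuation of $p$ remains possible.

\begin{lemma}\label{lem:section}
Let $P$ be a prism at $p$ with base $C$, let $q$ extend $p$, and let $\sigma\in\{0,1\}$.
Then the points of $P$ with $\rho_q=\sigma$ form a convex set of volume at least $(1-\eps)\vol C$.
\end{lemma}

\begin{proof}
Convexity is clear.
Let $q$ extend $p$ by the arcs $a_1,\dots,a_k$, and put $\theta=\sum_iK^{1-i}x_{a_i}$.
The equation $\rho_q=\sigma$ is equivalent to $\rho_p=\theta+\sigma K^{-k}$.
By~\eqref{eq:bracket}, the right-hand side lies in $[0,b]$ whenever $x\in Q$.
For $\zeta\in C$, the form $\rho_p$ goes from $0$ to $b$ along $\zeta+[0,1]\,\omega$.
So this segment contains a solution.
As $|\theta(\omega)|\leq2\eps$, the solution is unique and equals
\[
\zeta+\frac{\theta(\zeta)+\sigma K^{-k}}{b-\theta(\omega)}\;\omega .
\]
On the $x$-coordinates, this is an affine map with determinant $b/(b-\theta(\omega))\geq1-\eps$.
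\end{proof}

For the next two lemmas, fix a prism $P=C+[0,1]\,\omega$ at $p$ with $\vol C>\xi$, and a space $U$ of linear forms with $\dim U\leq s+1$.
Let $U^\perp$ be the common kernel of these forms, and define a seminorm on linear forms by
\[
\|f\|=\sup\{f(\zeta)\mid\zeta\in(C-C)\cap U^\perp\}.
\]
An extension $q$ of $p$ is \emph{tracked} if $\|\rho_{q'}\|\leq b/\eps$ for every prefix $q'$ of $q$ that extends $p$, including $q$ itself.
Walk $p$ is tracked, since $\rho_p$ vanishes on $C$.

\begin{lemma}\label{lem:hide}
If $q$ extends $p$ and $\|\rho_q\|>b/\eps$, then $P$ contains a prism at $q$ whose direction lies in $U^\perp$ and whose base has volume at least $(1-\eps')\vol C$.
\end{lemma}

\begin{proof}
The set $(C-C)\cap U^\perp$ is convex and contains $0$.
So there are $\zeta_0,\zeta_1\in C$ with $\zeta_1-\zeta_0\in U^\perp$ and $\rho_q(\zeta_1-\zeta_0)=b/\eps$.
Put $\omega'=\eps(\zeta_1-\zeta_0)$.
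Then $\rho_q(\omega')=b$, and the $x$-coordinates of $\omega'$ have absolute value at most $\eps$, because $Q$ has side $1$.

Let $C_0=(1-\eps)C+\eps\zeta_0$.
By convexity, $C_0+[0,1]\,\omega'\subseteq C$.
Hence $C'=(C_0+[0,1]\,\omega)\cap H_q$ satisfies $C'+[0,1]\,\omega'\subseteq P$.
By Lemma~\ref{lem:section}, $\vol C'\geq(1-\eps)^{S+1}\vol C\geq(1-\eps')\vol C$.
\end{proof}

\begin{lemma}\label{lem:tracked}
For every $k\geq0$, the fraction of tracked walks among the $D^k$ extensions of $p$ by $k$ arcs is at most $\frac L2\gamma^{k+1}$.
\end{lemma}

\begin{proof}
For each vertex $v$, let $n_v\geq0$ be the least integer such that every tracked walk ending at $v$ has at most $n_v+1$ tracked extensions by one arc.
We first show that
\begin{equation}\label{eq:branch}
\textstyle\sum_vn_v\leq2^{-41}S .
\end{equation}
For each $v$ with $n_v>0$, choose a tracked walk $q$ ending at $v$ and $n_v+1$ arcs $e$ such that $qe$ is tracked.
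Call one of them $e_v$ and put the others into a set $J$.
Thus $|J|=\sum_vn_v$, and no $e_v$ belongs to $J$.
For $e\in J$ leaving $v$, the form
\[
f_e=x_e-x_{e_v}=(\rho_{qe_v}-\rho_{qe})/K
\]
satisfies $\|f_e\|\leq\eta$, where $\eta=2b/(K\eps)=2b\,2^{-2N}$.

Since $\vol C>0$, the set $C-C$ is a bounded, symmetric and convex neighbourhood of $0$ in $H_p$, and so defines a norm there.
By the Hahn--Banach theorem, the restriction of $f_e$ to $H_p\cap U^\perp$ extends to a form on $H_p$ that is bounded by $\eta$ on $C-C$.
The difference between $f_e$ and this extension vanishes on $H_p\cap U^\perp$, and hence agrees on $H_p$ with some $u_e\in U$.
Therefore $|f_e-u_e|\leq\eta$ on $C-C$.

The space of vectors $\mu\in\mathbb R^J$ with $\sum_e\mu_eu_e=0$ has dimension $j\geq|J|-s-1$.
Write a basis as the rows of a matrix, choose a set $I$ of $j$ columns whose determinant has maximal absolute value, and multiply by the inverse of this submatrix.
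We obtain a basis $(\mu^i)_{i\in I}$ that forms the identity matrix on $I$.
By Cramer's rule, all its entries lie in $[-1,1]$.
For $i\in I$, the form
\[
\textstyle\sum_e\mu^i_ef_e=\sum_e\mu^i_e(f_e-u_e)
\]
varies by at most $S\eta$ on $C$.
It equals $x_i$ plus a combination of thresholds outside $I$.
Once the latter are fixed, each $x_i$ with $i\in I$ is thus confined to an interval of length $S\eta\leq2^{-N}$.
By Fubini's theorem, $\xi<\vol C\leq2^{-Nj}$.
As $R\leq N$, this gives $j\leq2s+6$.
Hence $|J|\leq3s+7\leq2^{-41}S$, which is~\eqref{eq:branch}.

Now define $F_0(v)=1$, and let $F_{k+1}(v)$ be the largest sum of $F_k$ over at most $n_v+1$ neighbours of $v$.
A tracked walk ending at $v$ has at most $F_k(v)$ tracked extensions by $k$ arcs.
Call $v$ \emph{heavy} if $n_v+1>2^{-20}D$, and \emph{light} otherwise.
Since $D\geq2^{21}$, a heavy vertex has $n_v\geq2^{-21}D$.
By~\eqref{eq:branch}, there are at most $2^{-20}N$ heavy vertices.

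Write $|\cdot|_2$ for the Euclidean norm.
For light $v$, the Cauchy--Schwarz inequality gives
\[
F_{k+1}(v)^2\leq2^{-20}D\textstyle\sum_{w\text{ adjacent to }v}F_k(w)^2 .
\]
So the light part of $F_{k+1}$ has norm at most $2^{-10}D|F_k|_2$.
The heavy part is bounded entrywise by the image of $F_k$ under the matrix of $G$.
Split $F_k$ into a constant vector and a vector orthogonal to the constants.
The image of the first has norm at most $2^{-10}D|F_k|_2$ on the heavy vertices, by the bound on their number.
The image of the second has norm at most $2^{-10}D|F_k|_2$, by the bound on the eigenvalues.
Altogether, $|F_{k+1}|_2\leq\gamma D|F_k|_2$.
For $k\geq1$, it follows that
\[
F_k(v)\leq\sqrt D\,|F_{k-1}|_2\leq\sqrt{DN}\,(\gamma D)^{k-1}=\tfrac L2\gamma^{k+1}D^k .
\]
For $k=0$, the claimed bound exceeds $1$.
\end{proof}

\begin{lemma}\label{lem:tree}
Let a local decision tree of depth $Rs$ reject all inputs $\iota(a,x,1)$.
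Then it accepts $\iota(a,x,0)$ for at most a fraction $131\cdot2^{-6N}$ of the pairs of a full walk $a$ and a grid point $x$.
\end{lemma}

\begin{proof}
We let a real point $\zeta$ descend in the tree as $\Lambda\zeta$ does.
The points reaching a given node form a convex set.
Let $A$ be the set of points reaching accepting leaves.

\emph{Claim.}
Let $0\leq r\leq R$ and $0\leq k\leq T$.
Let $P$ be a prism with base $C$ at a walk $p$ with $T-k$ arcs, and suppose that all points of $P$ reach the same node $\nu$, at distance $rs$ from the leaves.
Then the average of $\vol((P\cap H_a)\setminus A)$ over the full extensions $a$ of $p$ is at least
\begin{equation}\label{eq:claim}
\bigl(1-(r+1)\eps'-L^r(2\gamma)^k\bigr)\vol C-3^{rs}\xi .
\end{equation}

We use induction on $r$.
We may assume $\vol C>\xi$, since otherwise~\eqref{eq:claim} is not positive.

If $r=0$, then $\nu$ is a leaf.
Take any full extension $a$ of $p$.
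By Lemma~\ref{lem:section}, the points of $P$ with $\rho_a=1$ form a convex set of volume greater than $\xi/2$.
By~\eqref{eq:grid}, its projection contains a grid point $x$.
So $\iota(a,x,1)$ reaches $\nu$, and $\nu$ rejects.
Thus $P\cap A=\emptyset$, and Lemma~\ref{lem:section} with $\sigma=0$ gives the claim.

Let $r\geq1$, and let $U$ be spanned by the linear parts of the labels in the top $s$ levels of the subtree at $\nu$.
By locality, $\dim U\leq s+1$.
Group the full extensions of $p$ that are not tracked according to their shortest prefix $q$ that extends $p$ and is not tracked.
Consider one such $q$, extending $p$ by $j$ arcs, where $1\leq j\leq k$.
Then $\|\rho_q\|>b/\eps$, and Lemma~\ref{lem:hide} gives a prism $C'+[0,1]\,\omega'\subseteq P$ at $q$ with $\omega'\in U^\perp$.

Partition $C'$ into at most $3^s$ convex sets according to the node reached $s$ levels below $\nu$.
The labels on the way are constant along $\omega'$.
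So the prisms over these sets are disjoint, and each of them reaches a single node.
We apply the induction hypothesis to each and add up.
The average over the full extensions of $q$ is therefore at least $\beta\vol C'-3^{rs}\xi$, where $\beta=1-r\eps'-L^{r-1}(2\gamma)^{k-j}$.
It follows that this average is at least
\[
\bigl(1-(r+1)\eps'-L^{r-1}(2\gamma)^{k-j}\bigr)\vol C-3^{rs}\xi .
\]
Indeed, for $0\leq\beta\leq1$ we use $\vol C'\geq(1-\eps')\vol C$, and for $\beta<0$ the displayed number is negative.
For a tracked full extension, the same bound holds trivially with $1$ in place of $L^{r-1}(2\gamma)^{k-j}$.

By Lemma~\ref{lem:tracked}, at most a fraction $\frac L2\gamma^{k+1}$ of the full extensions is tracked.
At most a fraction $\frac L2\gamma^j$ belongs to groups with a given $j$, because their prefix extending $p$ by $j-1$ arcs is tracked.
The claim follows from
\[
\tfrac L2\gamma^{k+1}+\sum_{j=1}^k\tfrac L2\gamma^jL^{r-1}(2\gamma)^{k-j}
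\ \leq\ \tfrac12L^r(2\gamma)^k\Bigl(1+\sum_{j\geq1}2^{-j}\Bigr)
\ =\ L^r(2\gamma)^k .
\]

Apply the claim at the root, with the empty walk and the prism $P=Q\times[0,b]$.
By~\eqref{eq:bracket}, $P\cap H_a$ projects onto $Q$ for every full walk $a$.
Since $L^R\leq2^N$, the average of $\vol(P\cap H_a\cap A)$ is at most
\[
(R+1)\eps'+L^R(2\gamma)^T+3^{Rs}\xi\ \leq\ 2^{-6N}+2^{N-7(N-1)}+2^{-6N}\ =\ 130\cdot2^{-6N}.
\]
Each of these sets is a disjoint union of at most $3^{Rs}$ convex sets.
By~\eqref{eq:grid}, passing from volumes to grid points adds at most $3^{Rs}\xi/2<2^{-6N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that a stratified program with at most $N$ choice atoms and arithmetic size at most $Rs$ agrees with $\Pi(G,K)$ on all inputs $\iota(a,x,\sigma)$.
Proposition~\ref{prop:trees} gives at most $2^N$ local trees, which we pad to depth $Rs$ with labels $0$.
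By Lemma~\ref{lem:inputs}, each of them rejects all $\iota(a,x,1)$.
By Lemma~\ref{lem:tree}, the program accepts $\iota(a,x,0)$ for at most a fraction $131\cdot2^{-5N}$ of the pairs $(a,x)$.

On the other hand, it accepts $\iota(a,x,0)$ whenever $a$ is a Hamiltonian path.
As $G$ is rich, these paths form a fraction of at least $(D/16)^N/D^{T}\geq2^{-4N}$ of the full walks.
This is a contradiction for large $N$.
Hence the arithmetic size exceeds $Rs=\Omega(DN^2/\log(2N/D))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $n$ is large.
Starting from the input, repeatedly apply the first rule whose head variable is undefined, whose body holds, and whose assigned expression, if any, has a value.
Let $t^*$ be the result.
The applied rules are positive and condition-free, so every stable model $t$ contains $t^*$.
By Observation~\ref{obs:rule}, $\tuple{t^*,t}$ satisfies the program, and so $t=t^*$.
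Conversely, if $t^*$ is a model, then it is stable: for $h\subset t^*$ containing the input, the first applied rule whose head variable is missing from $h$ is violated.

To compute $t^*$ and check that it is a model, each expression has to be evaluated at most once, when all its variables have become defined.
This can be done with $O(n)$ registers, initially holding the input values, the constant terms, or $0$, and a fixed number $n'=O(n)$ of instructions
\[
X_i\ \Leftarrow\ X_j+d\cdot X_k ,
\]
each of which reports the sign of its result.
Here $d$ is a coefficient of the program, $0$, or $\pm1$.
The next instruction is computable in polynomial time from the earlier signs.
At the end, the signs also determine in polynomial time whether $t^*$ is a model and which variables it defines.
The values of the integer variables are then in designated registers.

A polynomial-time function of Boolean atoms has a circuit of polynomial size.
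It can therefore be computed by stratified Boolean rules of arithmetic size $0$, and we use such rules for all control decisions.
A sign is turned into two Boolean atoms by rules with bodies $1\leq X$ and $X\leq-1$.
Selecting one of $k$ integer variables takes $k$ rules $X:=X_i\leftarrow c_i$, where the control makes exactly one atom $c_i$ true.
Both translations end by copying the designated registers to those original variables that are defined, deriving the true original atoms, and rejecting with an integrity constraint if $t^*$ is not a model.
It remains to implement the instructions.

\emph{Statement 1.}
Divide the instructions into blocks of $\ell=\lfloor\frac14\log_3n\rfloor$.
Given the signs before a block, its instructions mention at most $2\cdot3^\ell\leq2n^{1/4}$ registers, taken over all sequences of signs within the block.
We call these registers \emph{needed}.

Take $k=\lceil\sqrt n\,\rceil$ \emph{slots} and connect each register to seven slots, chosen independently at random.
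The probability that, for some $1\leq i\leq2n^{1/4}$, some $i$ registers have fewer than $i$ neighbours is at most
\[
\sum_{1\leq i\leq2n^{1/4}}O(n)^i\,k^i\,(i/k)^{7i}\ \leq\ \sum_{i\geq1}O(n^{-1/4})^i\ <\ 1 .
\]
Fix connections for which this does not happen.
By Hall's theorem, the needed registers can always be matched to distinct slots, and the control finds a matching in polynomial time.

At the start of a block, each slot selects its matched register, or $0$ if it has none.
This costs $O(n)$ in total.
For each instruction, we select the two operands among the slots, use one rule for each possible coefficient, and create a fresh copy of the slots with the result in place.
This costs $O(\sqrt n+\kappa)$.
At the end of the block, a fresh copy of each register selects either its previous copy or its matched slot, again at a total cost of $O(n)$.
All dependencies point to earlier variables, so the program is stratified.
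Its arithmetic size is
\[
\lceil n'/\ell\rceil\cdot O(n)+n'\cdot O(\sqrt n+\kappa)=O(n^2/\log n+\kappa n).
\]

\emph{Statement 2.}
Guess the $n'$ signs with two choice atoms each, and exclude the unused combination by an integrity constraint.
The guess determines all instructions, and hence an acyclic data-flow graph.
By adding copy nodes and dummy nodes, we may assume that this graph has a fixed number $k=O(n)$ of topologically numbered nodes, with in- and out-degrees at most two.
We may also assume that the initial register contents come first and copies of the designated registers come last, in fixed positions.

Valiant~\cite{valiant76} constructs an acyclic graph of bounded degree with $O(k\log k)$ arcs and $k$ distinguished nodes into which every such graph embeds.
The $i$-th node goes to the $i$-th distinguished node, arcs go to arc-disjoint paths, and the embedding is computable in polynomial time.
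Introduce an integer variable for each arc and each distinguished node of Valiant's graph.
A distinguished node holds an initial content or executes its instruction on values selected from its incoming arcs, at a cost of $O(\kappa+1)$.
Each arc selects, according to the embedding, the value of a preceding arc, the value of its source node, or $0$.

Finally, integrity constraints compare each guessed sign with the sign of the corresponding result.
The true sequence of signs passes all comparisons, and every other sequence fails at its first wrong sign.
The program is stratified and has arithmetic size $O(n\log n+\kappa n)$.
\end{proof}

\end{document}
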